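\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algorithmic,float,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LLR}{\mathrm{LLR}}
\newcommand{\pred}{\mathrm{pred}}

\begin{document}

\title{The Sample Cost of the Inner Player in Decision-Dependent Minimax Problems with High-Dimensional Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask how many samples are needed to find an $\epsilon$-stationary point of a smooth nonconvex--strongly concave minimax problem whose data are $\omega=\psi(x)+\xi$, where $\psi:\R^n\to\R^d$ is smooth and unknown. Let the smoothness constants and the initial gap be at most one, the concavity modulus be $\mu\le1/8$, the noise be Gaussian with covariance $\Sigma$, where $\|\Sigma\|\ge\epsilon^4$, and $n$ exceed a polylogarithmic threshold. For fixed $\mu$ we prove that the answer is, up to logarithmic factors,
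\[
n^2\|\Sigma\|\,\epsilon^{-6}+\tr(\Sigma)\,\epsilon^{-7/2}.
\]
The second term is due to the inner player and is absent in plain minimization. When $n$ is polylogarithmic, we also determine its dependence on $\mu$: it equals $\tr(\Sigma)\min\{\mu^{-5/4}\epsilon^{-7/2},\epsilon^{-6}\}$. This includes merely concave problems, with near-stationarity as the criterion when $\mu<\epsilon^2$. The latter rate is attained by a trust region algorithm with two radii, which fits the whole response on a large region and one linear functional of it on a small region. It needs only finite noise variance. The lower bounds hold for all adaptive randomized algorithms.

\section{Introduction}

Prices, credit rules and routing policies change the data that are later used to evaluate them \cite{perdomo}. When such a decision must also be robust across many groups, or satisfy many constraints in expectation, one obtains a stochastic minimax problem with a decision-dependent distribution (SMDD). We study the regression form
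\begin{equation}\label{smdd}
\min_{x\in\R^n}\Phi(x),\qquad \Phi(x)\coloneqq\max_{y\in\Y}\mathcal L(x,y),\qquad \mathcal L(x,y)\coloneqq\E\,l(x,y,\psi(x)+\xi).
\end{equation}
The loss $l$ and the set $\Y\subset\R^m$ are known. The regression function $\psi:\R^n\to\R^d$ and the law of the noise $\xi$ are not. One \emph{sample} consists in choosing $x$ and observing $\omega=\psi(x)+\xi$ with fresh noise. The response $\omega$ typically has one coordinate per group, product or constraint, so $d$ may be much larger than $n$.

Wood and Dall'Anese \cite{wood} introduced SMDD. Narang et al.\ \cite{narang} and Gao and Liu \cite{gaoliu} obtain rates when the distribution map belongs to a parametric location-scale family. Gao, Liu and Luo \cite{source}, whose paper is our starting point, treat the nonparametric model \eqref{smdd}. Building on Liu, Li and Sen \cite{cleo} and Chen, Menickelly and Scheinberg \cite{storm}, they fit $\psi$ by linear regression in each trust region and give an almost sure convergence analysis, without a complexity bound. For minimization without an inner player, zeroth-order methods need no model of $\psi$ and have sample complexity $O(n^2\epsilon^{-6})$ \cite{liuwai,hikima}; see \cite{du} for a model-free trust region method. These methods use the observed loss as an unbiased estimate of the objective. In \eqref{smdd} the observed loss estimates $\Phi(x)$ only if the inner maximizer is already known, and that maximizer depends on the whole vector $\psi(x)$.

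This raises the question of how much of the distribution map has to be learned, and on what scale. Let $\Sigma$ be the noise covariance. The analysis in \cite{source} asks for all of $\psi$ to accuracy $\delta^2$ in every region of radius $\delta$. For $\epsilon^{-2}$ regions of radius $\epsilon$ this amounts to about $\tr(\Sigma)\epsilon^{-6}$ samples, which for isotropic noise is $d$ times the cost of minimization.

In this paper we answer the question under the normalized smoothness Assumptions \ref{a1}--\ref{a4}, with $\|\Sigma\|\ge\epsilon^4$. Let $\mu\ge0$ be the modulus of strong concavity and put
\[
\kappa\coloneqq\min\{\mu^{-1},\epsilon^{-2}\},\qquad \iota\coloneqq\log(n+d+\tr\Sigma+\epsilon^{-1}).
\]
The goal is $\|\nabla\Phi(x)\|\le\epsilon$ when $\mu\ge\epsilon^2$, and near-stationarity otherwise. Up to powers of $\iota$, we prove the following.
\begin{itemize}
\item For any noise with finite variance, $n^2\big(\|\Sigma\|\epsilon^{-6}+\tr(\Sigma)\kappa^{5/4}\epsilon^{-7/2}\big)$ samples suffice (Theorem \ref{t1}).
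\item For Gaussian noise and $\mu\ge\epsilon^2$, $\kappa n^2\|\Sigma\|\epsilon^{-6}+\tr(\Sigma)\kappa^{5/2}\epsilon^{-7/2}$ samples suffice (Theorem \ref{t2}).
\item For Gaussian noise with any covariance, $\mu\le1/8$ and $n\ge C_0\iota^2$, every algorithm needs $n^2\|\Sigma\|\epsilon^{-6}+\tr(\Sigma)\kappa^{5/4}\epsilon^{-7/2}$ samples (Theorem \ref{t3}).
\end{itemize}
For fixed $\mu$ the last two bounds match in $n$, $\Sigma$ and $\epsilon$. Thus the costs of the decision dimension and of the response dimension add, and they carry different powers of $\epsilon$. For polylogarithmic $n$ the first and third bounds match in $\mu$ as well. With noise $\mathcal N(0,I_d)$ and $C_0\iota^2\le n\le\iota^{O(1)}$, the results read as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Inner problem & Sample complexity, up to logarithms\\
\midrule
none & $\epsilon^{-6}$\\
$\mu$-strongly concave, $\epsilon^2\le\mu\le1/8$ & $\epsilon^{-6}+d\,\mu^{-5/4}\epsilon^{-7/2}$\\
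concave & $d\,\epsilon^{-6}$\\
\bottomrule
\end{tabular}
\end{center}
The trace term is the main contribution. It shows that strong concavity makes about $\mu^{5/4}\epsilon^{-5/2}$ response coordinates free of charge, and no more. Without strong concavity, the cost of refitting the whole response in every trust region cannot be avoided.

Several tools come from earlier work. Our subproblem is a prox-linear model \cite{dp} with a first-order correction of a coarse surrogate, as in model management \cite{alex}. Our second algorithm accumulates increments as SPIDER does \cite{spider}, but it cannot reuse a noise draw at two points and relies on long finite differences instead. The lower bound follows the zero-chain principle \cite{carmon,arjevani}. Hierarchical hard functions in low dimension, for exact oracles, were recently built by Zhou, Liu and Suzuki \cite{zls} and by Ou, Paudice and Wang \cite{opw}. We use a simpler hierarchy in dimension $O(\iota^2)$ and encode its links in the response. Labelling a packing in order to make a functional hard to estimate is an idea from functional estimation \cite{nem,kz}, where both $\|\Sigma\|$ and $\tr\Sigma$ also appear. We analyze it by the leftover hash argument \cite{dodis}. The factor $n^2$ comes from a coordinate-flipping argument like that of Shamir \cite{shamir}. The recent lower bounds \cite{wu,zhou} for nonconvex--strongly concave problems concern stochastic gradient oracles, which are not available here.

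Section \ref{s2} gives the algorithms and the assumptions. Section \ref{s3} proves the upper bounds, and Section \ref{s4} proves the lower bound.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $D\psi$ for the Jacobian and $\B(x,r)$ for the closed ball. The constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. The accuracy $\epsilon$ is below a small absolute constant. A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|\le\epsilon$. It is \emph{$\epsilon$-nearly stationary} if some $x'\in\B(x,\epsilon)$ has $\operatorname{dist}(0,\partial\Phi(x'))\le\epsilon$. The second notion is weaker and is the usual one for nonsmooth weakly convex functions \cite{dd}.

\section{Two-Radius TR Algorithm}\label{s2}

We first describe the estimators. Until the end of Lemma \ref{l3} we take $\mu\ge\epsilon^2$, so that $\kappa=1/\mu$. Put $\delta=c_0\epsilon$, where $c_0$ is a small absolute constant. The algorithms know $\mu$, $\|\Sigma\|$ and $\tr\Sigma$. We count samples only, and deterministic subproblems are solved exactly.

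\emph{Local linear regression.} Let either $P=I_d$ and $V=\tr\Sigma$, or $P=\nu^\top$ with $\|\nu\|\le1$ and $V=\|\Sigma\|$. The procedure $\LLR(P,x,r)$ draws $R=\lceil n(1+Vr^{-4})\rceil$ independent uniformly random orthonormal bases of $\R^n$. For every vector $u$ of every basis it takes one sample $\omega^\pm_u$ at each of $x\pm ru$. It returns the least squares fit $x'\mapsto b+B(x'-x)$ of $P\omega$, namely
\[
b=\frac1{2nR}\sum_uP(\omega_u^++\omega_u^-),\qquad B=\frac1R\sum_u\frac{P(\omega_u^+-\omega_u^-)}{2r}\,u^\top .
\]

\emph{Boosting.} To boost an estimator in a normed space, compute $\lceil C\log(1/\delta)\rceil$ independent copies. Keep a copy for which the smallest ball centered there and containing a strict majority of the copies has least radius \cite{ny}. If one copy has mean error at most $t$, the boosted error is at most $12t$ with probability at least $1-\delta^3$. Indeed, by the inequalities of Markov and Hoeffding, with that probability a majority of the copies have error at most $4t$. The selected ball then has radius at most $8t$ and contains one of them. For $\LLR$ we use the norm $r^{-2}\|b\|+r^{-1}\|B\|$.

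\emph{Residual model.} Take $M_0$ samples $\omega^i$ at $x=0$, with $M_0$ as in Proposition \ref{p2}, and let $\bar\omega$ be their mean. Define
\begin{equation}\label{hdef}
h(x,\theta)\coloneqq\max_{y\in\Y}\frac1{M_0}\sum_{i=1}^{M_0}l(x,y,\theta+\omega^i-\bar\omega),\qquad \Psi(x)\coloneqq h(x,\psi(x)).
\end{equation}
The function $h$ is built once and is then known to the algorithm.

\begin{algorithm}[H]
\caption{Two-radius trust region algorithm}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x^0=0$, $\Delta=\delta^{1/2}\kappa^{-1/4}$, a large absolute constant $C_*$. Build $h$ by \eqref{hdef}.
\FOR{$k=0$ \TO $\lceil\delta^{-2}\rceil$}
\STATE If $k=0$ or $\|x^k-\bar x\|>\Delta$, set $\bar x=x^k$ and let $\widehat\psi$, with slope $B$, be the boosted $\LLR(I_d,\bar x,\Delta)$. If $\|B\|>2$, return $0$.
\STATE Set $\nu^k=\nabla_\theta h(x^k,\widehat\psi(x^k))$. Let $\widehat g^k$ be the gradient of the boosted $\LLR((\nu^k)^\top,x^k,\delta)$, and set $g^k=\widehat g^k-B^\top\nu^k$.
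\STATE For $b\in\R^d$ define
\[
Q_b(s)=h\big(x^k+s,\widehat\psi(x^k+s)+b\big)+\langle g^k,s\rangle+3\|s\|^2 .
\]
Let $s^k$ minimize $Q_0$ on $\B(0,\delta)$, and set $\pred_k=Q_0(0)-Q_0(s^k)$.
\STATE If $\pred_k\le C_*\delta^2$, go to Step 9. Otherwise set $x^{k+1}=x^k+s^k$.
\ENDFOR
\STATE Return $0$.
\STATE Write $s(b)$ for the minimizer of $Q_b$ on $\R^n$. Set $b_0=0$ and $I=\lceil\log_2\kappa\rceil$.
\STATE For $0\le i<I$, let $\widehat\omega_i$ be the boosted mean of $\lceil144\kappa^2\delta^{-2}\tr\Sigma\rceil$ samples at $x^k+s(b_i)$, and set $b_{i+1}=\widehat\omega_i-\widehat\psi(x^k+s(b_i))$.
\STATE Return $x^k+s(b_I)$.
\end{algorithmic}
\end{algorithm}

Step 3 fits all $d$ coordinates, but only on the large radius $\Delta$, and the fit is kept for at least $\Delta/\delta$ iterations. Its error, of order $\Delta^2$, is too large for it to predict a decrease of order $\delta^2$. Step 4 measures the first-order effect of this error by a scalar regression on the small radius $\delta$. The remaining effect is of order $\kappa\Delta^4$, which dictates the choice of $\Delta$:
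\begin{equation}\label{radii}
\sqrt\kappa\,\Delta^2=\delta,\qquad \sqrt\kappa\,\Delta=\frac\delta\Delta=(\delta\sqrt\kappa)^{1/2}\le\sqrt{c_0}.
\end{equation}
Steps 9--11 correct the intercept of $\widehat\psi$ so that the true gradient at the output is small.

The second algorithm never estimates the $d\times n$ Jacobian. It probes $\psi$ only along the direction of motion, at a distance much longer than the step.

\begin{algorithm}[H]
\caption{Jacobian-free variant}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $x^0=0$, $\alpha=\delta/\kappa$, $q=\lceil\alpha^{-1/2}\rceil$, $M_1=\lceil\alpha^{-3/2}\tr\Sigma\rceil$, $K=\lceil(\alpha\delta)^{-1}\rceil$. Build $h$ by \eqref{hdef}.
\FOR{$k=0$ \TO $K-1$}
\STATE If $q$ divides $k$, reset $\theta^k$ to the mean of $qM_1$ samples at $x^k$.
\STATE Set $\nu^k=\nabla_\theta h(x^k,\theta^k)$. Let $g^k$ be $\nabla_xh(x^k,\theta^k)$ plus the gradient of $\LLR((\nu^k)^\top,x^k,\delta)$.
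\STATE Set $u^k=-g^k/\|g^k\|$ (any unit vector if $g^k=0$) and $x^{k+1}=x^k+\alpha u^k$.
\STATE Let $\bar\omega^+$ and $\bar\omega^0$ be means of $M_1$ fresh samples at $x^k+\sqrt\alpha\,u^k$ and at $x^k$. Set $\theta^{k+1}=\theta^k+\sqrt\alpha\,(\bar\omega^+-\bar\omega^0)$.
\ENDFOR
\STATE Return $x^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

We close the section with the assumptions and a standard lemma.

\begin{ass}\label{a1}
$\Phi(0)-\inf\Phi\le1$.
\end{ass}
\begin{ass}\label{a2}
$\|D\psi\|\le1$, and $D\psi$ is $1$-Lipschitz. The noise is independent across samples, with a fixed law of mean zero and covariance $\Sigma$.
\end{ass}
\begin{ass}\label{a3}
$\Y$ is a nonempty compact convex subset of the unit ball of $\R^m$, where $m$ is arbitrary. On $\R^n\times\Y\times\R^d$, the gradient $\nabla l$ is $1$-Lipschitz and $\|\nabla_\omega l\|\le1$.
\end{ass}
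\begin{ass}\label{a4}
$l(x,\cdot,\omega)$ is $\mu$-strongly concave on $\Y$, where $0\le\mu\le1$.
\end{ass}

Other finite constants reduce to these by rescaling $\omega$, $y$ and $l$. Unlike \cite{source}, we do not require bounded noise, and we require $l$ to be Lipschitz only in $\omega$. Theorem \ref{t1} therefore covers the setting of \cite{source}. Our class also contains Gaussian noise and the Lagrangian coupling $\langle y,\omega\rangle$, and the lower bound uses both.

\begin{lem}\label{l1}
Under Assumptions \ref{a2}--\ref{a4}, $\nabla h$ is $2\kappa$-Lipschitz, $\|\nabla_\theta h\|\le1$, and $\widetilde h\coloneqq h+\frac12\|\cdot\|^2$ is convex with $3\kappa$-Lipschitz gradient. The maximizer $y^*(x)$ of $\mathcal L(x,\cdot)$ is $\sqrt2\kappa$-Lipschitz and $\nabla\Phi$ is $5\kappa$-Lipschitz. Finally, for every $\mu\ge0$, each $\mathcal L(\cdot,y)+\frac32\|\cdot\|^2$ is convex.
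\end{lem}
\begin{proof}
Write $w=(x,\theta)$, and let $F(w,y)$ be the average of $l(x,y,\theta+\xi)$ under either the residual law or the true law. It has a $1$-Lipschitz gradient and is $\mu$-strongly concave in $y$. Adding the optimality conditions at two values of $w$ shows that its maximizer $y(w)$ is $\kappa$-Lipschitz. By Danskin's theorem, $\max_yF$ has gradient $\nabla_wF(w,y(w))$, which is $2\kappa$-Lipschitz. Each $F(\cdot,y)+\frac12\|\cdot\|^2$ is convex, hence so is their maximum. The remaining claims follow from the chain rule, since $x\mapsto(x,\psi(x))$ is $\sqrt2$-Lipschitz with $1$-Lipschitz Jacobian and $\|\nabla_\theta F\|\le1$. In particular $\nabla_x\mathcal L(\cdot,y)$ is $3$-Lipschitz.
\end{proof}

\section{Convergence Analysis}\label{s3}

Assumptions \ref{a1}--\ref{a4} are in force. Two propositions give the accuracy of the estimators, and two lemmas then treat the two phases of Algorithm \ref{alg1}.

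\begin{prop}\label{p1}
$\LLR(P,x,r)$ uses $O(n^2(1+Vr^{-4}))$ samples, and
\[
\E\|b-P\psi(x)\|\le2r^2,\qquad \E\|B-PD\psi(x)\|\le2r .
\]
\end{prop}
\begin{proof}
Let $\phi=P\psi$. Then $\|\phi(x\pm ru)-\phi(x)\mp rD\phi(x)u\|\le r^2/2$. So the noiseless part of $b$ is within $r^2/2$ of $\phi(x)$, and its noise has second moment at most $V/(2nR)\le r^4/2$.

For $u$ uniform on the unit sphere, $\E B=(n/r)\E[\phi(x+ru)u^\top]$. By the divergence theorem this is the average of $D\phi$ over $\B(x,r)$, so $\|\E B-D\phi(x)\|\le r$. The estimate $B_1$ formed from one basis satisfies, by orthonormality,
\[
\E\|B_1-\E B\|_F^2\le\E\|B_1-D\phi(x)\|_F^2\le n\Big(\frac{r^2}4+\frac V{2r^2}\Big).
\]
Averaging $R$ independent bases gives $\E\|B-\E B\|_F^2\le r^2/2$.
\end{proof}

\begin{prop}\label{p2}
Let $M_0=\lceil C\kappa^2\delta^{-2}\,n\tr(\Sigma)\log(1/\delta)\rceil$. With probability at least $9/10$,
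\begin{equation}\label{pool}
\|\nabla\Psi(x)-\nabla\Phi(x)\|\le\delta\qquad\text{for all }x\in\B(0,\delta^{-2}).
\end{equation}
For Gaussian noise it suffices to take $M_0=\lceil C\kappa^2\delta^{-2}(\tr\Sigma+n\|\Sigma\|\log(1/\delta))\rceil$.
\end{prop}
\begin{proof}
The residuals are $\xi_i-\bar\xi$. Put
\[
\Gamma_x(\xi)=\nabla l(x,y^*(x),\psi(x)+\xi)-\nabla l(x,y^*(x),\psi(x)),\qquad Z(x)=\frac1{M_0}\sum_i\big(\Gamma_x(\xi_i)-\E\Gamma_x(\xi)\big).
\]
At $(x,y^*(x),\psi(x))$, the gradients of the empirical and true averaged losses differ by at most $t=\|\bar\xi\|+\|Z(x)\|$. By strong concavity and the optimality conditions, the two maximizers differ by at most $\kappa t$. Danskin's formula gives
\[
\|\nabla\Psi(x)-\nabla\Phi(x)\|\le\sqrt2(1+\kappa)t\le3\kappa\big(\|\bar\xi\|+\|Z(x)\|\big).
\]
We have $\E\|\bar\xi\|\le(\tr\Sigma/M_0)^{1/2}$. The map $Z$ is $C\kappa$-Lipschitz, so it suffices to control it on a $c\delta\kappa^{-2}$-net $\mathcal N$ of the ball. Since $\kappa\le\delta^{-2}$, we can take $\log|\mathcal N|\le Cn\log(1/\delta)$.

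For independent random signs $\varepsilon_i$ and fixed vectors $a_i$, the probability that $\|\sum\varepsilon_ia_i\|>t$ is at most $2\exp(-t^2/(2\sum\|a_i\|^2))$ \cite{pinelis}. As $\|\Gamma_x(\xi)\|\le\|\xi\|$, symmetrization gives
\[
\E\max_{\mathcal N}\|Z\|\le C\big(\tr(\Sigma)\log|\mathcal N|/M_0\big)^{1/2}.
\]
For Gaussian noise, $\|Z(x)\|$ has mean at most $(\tr\Sigma/M_0)^{1/2}$ and is a $(\|\Sigma\|/M_0)^{1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration then gives
\[
\E\max_{\mathcal N}\|Z\|\le(\tr\Sigma/M_0)^{1/2}+C\big(\|\Sigma\|\log|\mathcal N|/M_0\big)^{1/2}.
\]
Markov's inequality finishes both cases.
\end{proof}

Let $\mathcal E$ be the event that \eqref{pool} holds and that every boosted estimate in Algorithm \ref{alg1} meets its error bound. There are $O(\delta^{-2})$ such estimates, each from fresh samples, so $\mathbb P(\mathcal E)\ge4/5$. Write $e=\psi-\widehat\psi$. On $\mathcal E$, Proposition \ref{p1} and Taylor's formula give an absolute constant $C_e$ such that
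\begin{equation}\label{errs}
\|e\|\le C_e\Delta^2\ \text{ and }\ \|De\|\le C_e\Delta\ \text{ on }\B(\bar x,2\Delta),\qquad \|g^k-De(x^k)^\top\nu^k\|\le C_e\delta .
\end{equation}
In particular $\|B\|\le2$ for small $c_0$. The linear map $As=(s,Bs)$ then has $\|A\|^2\le5$, so every $Q_b$ is $1$-strongly convex. All points considered below lie in $\B(0,\delta^{-2})$.

The next lemma shows that the error of the coarse fit can be charged to the predicted decrease. This is why the step length need not shrink with $\kappa$.

\begin{lem}\label{l2}
Suppose that $\mathcal E$ holds, and put $\nu(s)=\nabla_\theta h(x^k+s,\widehat\psi(x^k+s))$. If $s$ minimizes $Q_0$ on $\B(0,\delta)$ or on $\R^n$, then
\begin{equation}\label{mult}
\|\nu(s)-\nu^k\|^2\le20\kappa\,\big(Q_0(0)-Q_0(s)\big).
\end{equation}
Moreover, with $C$ independent of $C_*$ and $c_0$,
\begin{equation}\label{descent}
\Phi(x^k+s^k)-\Phi(x^k)\le-\tfrac12\pred_k+C\delta^2 .
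\end{equation}
\end{lem}
\begin{proof}
Let $w=(x^k,\widehat\psi(x^k))$, $w^+=w+As$, and $\mathcal D=\widetilde h(w)-\widetilde h(w^+)+\langle\nabla\widetilde h(w^+),As\rangle$. Optimality gives $\langle\nabla Q_0(s),s\rangle\le0$, so
\[
Q_0(0)-Q_0(s)\ge Q_0(0)-Q_0(s)+\langle\nabla Q_0(s),s\rangle=\mathcal D-\tfrac12\|As\|^2+3\|s\|^2\ge\mathcal D+\tfrac12\|s\|^2 .
\]
Since $\widetilde h$ is convex with $3\kappa$-Lipschitz gradient, $\|\nabla\widetilde h(w)-\nabla\widetilde h(w^+)\|^2\le6\kappa\mathcal D$. Hence $\|\nabla h(w)-\nabla h(w^+)\|^2\le12\kappa\mathcal D+10\|s\|^2$, which proves \eqref{mult}.

For $\|s\|\le\delta$, Lemma \ref{l1} and \eqref{errs} give
\[
\Psi(x^k+s)=h\big(x^k+s,\widehat\psi(x^k+s)\big)+\langle\nu(s),e(x^k+s)\rangle+O(\kappa\Delta^4),
\]
and $\kappa\Delta^4=\delta^2$. Subtracting the case $s=0$ from the case $s=s^k$, we get
\begin{align*}
\Psi(x^k+s^k)-\Psi(x^k)\le{}&-\pred_k+\big[\langle\nu^k,e(x^k+s^k)-e(x^k)\rangle-\langle g^k,s^k\rangle\big]\\
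&+\langle\nu(s^k)-\nu^k,e(x^k+s^k)\rangle+C\delta^2 .
\end{align*}
The bracket is $O(\delta^2)$ by \eqref{errs}, because $De$ is $1$-Lipschitz and $\|\nu^k\|\le1$. By \eqref{mult} and \eqref{radii}, the last inner product is at most
\[
C\sqrt{\kappa\,\pred_k}\,\Delta^2=C\delta\sqrt{\pred_k}\le\tfrac12\pred_k+C'\delta^2 .
\]
By \eqref{pool}, the increments of $\Psi$ and $\Phi$ along the step differ by at most $\delta^2$.
\end{proof}

\begin{lem}\label{l3}
Fix $C_*$ and let $c_0$ be small enough. If $\mathcal E$ holds and $\pred_k\le C_*\delta^2$, then the output $x$ of Step 11 satisfies $\|\nabla\Phi(x)\|\le C\delta$, with $C$ independent of $c_0$.
\end{lem}
\begin{proof}
\textbf{Step 1: the unconstrained step is short.} Let $P_\infty=Q_0(0)-Q_0(s(0))$, so that $P_\infty\ge\frac12\|s(0)\|^2$. If $\|s(0)\|\le\delta$, then $P_\infty=\pred_k$. Otherwise convexity gives $\pred_k\ge\delta P_\infty/\|s(0)\|\ge\delta\sqrt{P_\infty/2}$. In both cases $P_\infty\le C\delta^2$. With \eqref{mult} this yields
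\begin{equation}\label{start}
\|s(0)\|\le C\delta,\qquad\|\nu(s(0))-\nu^k\|\le C\sqrt\kappa\,\delta .
\end{equation}

\textbf{Step 2: dependence on the intercept.} Put $w(b)=(x^k+s(b),\widehat\psi(x^k+s(b))+b)$. The optimality condition is
\begin{equation}\label{opt}
A^\top\nabla h(w(b))+g^k+6s(b)=0 .
\end{equation}
For two intercepts $b,b'$, let $\dot b$, $\dot s$, $\dot w$ and $z$ be the differences of $b$, $s(b)$, $w(b)$ and $\nabla\widetilde h(w(b))$. Then $\dot w=A\dot s+(0,\dot b)$, and \eqref{opt} gives $A^\top z=A^\top\dot w-6\dot s$. By cocoercivity of $\nabla\widetilde h$,
\[
\frac{\|z\|^2}{3\kappa}\le\langle z,\dot w\rangle=\|A\dot s\|^2-6\|\dot s\|^2+\langle A\dot s+z,(0,\dot b)\rangle\le-\|\dot s\|^2+\big(\sqrt5\|\dot s\|+\|z\|\big)\|\dot b\| .
\]
The Cauchy--Schwarz inequality now gives $\|\dot s\|^2+\|z\|^2/(3\kappa)\le(5+3\kappa)\|\dot b\|^2$. Therefore
\begin{equation}\label{sens}
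\|s(b)-s(b')\|\le C\sqrt\kappa\,\|b-b'\|,\qquad\|\nabla h(w(b))-\nabla h(w(b'))\|\le C\kappa\|b-b'\| .
\end{equation}

\textbf{Step 3: contraction.} Let $\|b\|\le(C_e+1)\Delta^2$. By \eqref{start}, \eqref{sens} and \eqref{radii}, $\|s(b)\|\le C\delta\le\Delta$. On this ball of intercepts, the map $\mathcal T(b)=e(x^k+s(b))$ therefore has norm at most $C_e\Delta^2$ and Lipschitz constant at most $C\sqrt\kappa\Delta\le\frac12$. On $\mathcal E$ we have $\|b_{i+1}-\mathcal T(b_i)\|\le\delta/\kappa\le\Delta^2$, so all $b_i$ stay in the ball. The residuals $r_i=\|\mathcal T(b_i)-b_i\|$ satisfy $r_0\le C_e\delta$ and $r_{i+1}\le r_i/2+3\delta/(2\kappa)$. Hence $r_I\le C\delta/\kappa$.

\textbf{Step 4: the gradient.} Let $x=x^k+s(b_I)$, $w=w(b_I)$ and $\nu=\nabla_\theta h(w)$. Since $\|w-(x,\psi(x))\|=r_I$, Lemma \ref{l1} and \eqref{opt} give
\[
\nabla\Psi(x)=A^\top\nabla h(w)+De(x)^\top\nu+O(\delta)=De(x)^\top\nu-g^k+O(\delta).
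\]
By \eqref{errs} and $\|x-x^k\|\le C\delta$, the right side equals $De(x)^\top(\nu-\nu^k)+O(\delta)$. By \eqref{start} and \eqref{sens}, $\|\nu-\nu^k\|\le C\sqrt\kappa\delta+C\kappa\Delta^2\le C'\sqrt\kappa\delta$. As $\|De(x)\|\le C_e\Delta$ and $\sqrt\kappa\Delta\le1$, we get $\|\nabla\Psi(x)\|\le C\delta$. Now apply \eqref{pool}.
\end{proof}

We can now bound the total number of samples.

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\|\Sigma\|\ge\epsilon^4$. If $\mu\ge\epsilon^2$, Algorithm \ref{alg1} returns an $\epsilon$-stationary point with probability at least $2/3$, using at most
\begin{equation}\label{ub1}
Cn^2\log^2(1/\epsilon)\,\Big(\|\Sigma\|\,\epsilon^{-6}+\tr(\Sigma)\,\kappa^{5/4}\epsilon^{-7/2}\Big)
\end{equation}
samples. If $0\le\mu<\epsilon^2$, then Algorithm \ref{alg1} applied to a regularized loss returns an $\epsilon$-nearly stationary point with the same probability and sample bound, in which now $\kappa=\epsilon^{-2}$.
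\end{thm}
\begin{proof}
Let $\mu\ge\epsilon^2$. Choose $C_*$ so that, by \eqref{descent}, every step taken on $\mathcal E$ lowers $\Phi$ by at least $\delta^2$. By Assumption \ref{a1}, the algorithm then reaches Step 9. Lemma \ref{l3} gives $\|\nabla\Phi(x)\|\le Cc_0\epsilon\le\epsilon$ for small $c_0$.

On every run there are $O(\delta^{-2})$ scalar fits. Consecutive vector fits are separated by more than $\Delta/\delta$ steps, so there are $O((\delta\Delta)^{-1})$ of them. By Proposition \ref{p1}, the fits use
\[
O\Big(n^2\log(1/\delta)\,\big[\delta^{-2}+\|\Sigma\|\delta^{-6}+\tr(\Sigma)\,\delta^{-1}\Delta^{-5}\big]\Big)
\]
samples, and $\delta^{-1}\Delta^{-5}=\kappa^{5/4}\delta^{-7/2}$. The residual model and Step 10 use $O(n\log^2(1/\delta)(1+\tr(\Sigma)\kappa^2\delta^{-2}))$ samples. Since $\kappa\le\delta^{-2}$, we have $\kappa^2\delta^{-2}\le\kappa^{5/4}\delta^{-7/2}$. This proves \eqref{ub1}.

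Now let $\mu<\epsilon^2$ and put $\epsilon'=\epsilon/12$. The loss $\frac12(l-\epsilon'^2\|y\|^2)$ satisfies the assumptions with modulus $\epsilon'^2$. The first part, at accuracy $\epsilon'$, gives $x$ with $\|\nabla\Phi^\circ(x)\|\le2\epsilon'$, where $\Phi^\circ=\max_y\{\mathcal L(\cdot,y)-\epsilon'^2\|y\|^2\}$. We have $0\le\Phi-\Phi^\circ\le\epsilon'^2$, and $\Phi^\circ+\frac32\|\cdot\|^2$ is convex by Lemma \ref{l1}. Let $x'$ minimize $\Phi+3\|\cdot-x\|^2$ and put $t=\|x-x'\|$. Then
\[
3t^2\le\Phi(x)-\Phi(x')\le\Phi^\circ(x)-\Phi^\circ(x')+\epsilon'^2\le2\epsilon't+\tfrac32t^2+\epsilon'^2,
\]
so $t\le2\epsilon'$. Since $6(x-x')\in\partial\Phi(x')$, the point $x$ is $\epsilon$-nearly stationary.
\end{proof}

The next theorem removes $n$ from the trace term, at the price of higher powers of $\kappa$.

\begin{thm}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\mu\ge\epsilon^2$, $\|\Sigma\|\ge\epsilon^4$, and the noise is Gaussian. Algorithm \ref{alg2} returns an $\epsilon$-stationary point with probability at least $2/3$, using at most
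\[
C\Big(\kappa\,n^2\|\Sigma\|\,\epsilon^{-6}+\tr(\Sigma)\,\kappa^{5/2}\epsilon^{-7/2}\Big)
\]
samples. For general noise the same holds with $Cn\tr(\Sigma)\kappa^2\epsilon^{-2}\log(1/\epsilon)$ additional samples.
\end{thm}
\begin{proof}
Condition on residuals for which \eqref{pool} holds. In Step 6, the conditional mean of $\theta^{k+1}-\theta^k$ is $\sqrt\alpha(\psi(x^k+\sqrt\alpha u^k)-\psi(x^k))$. This vector and $\psi(x^{k+1})-\psi(x^k)$ are both within $\alpha^{3/2}/2$ of $\alpha D\psi(x^k)u^k$. The noise in the update is a martingale difference with second moment at most $2\alpha\tr\Sigma/M_1\le2\alpha^{5/2}$. A reset has mean square error at most $\alpha^2$, and at most $\alpha^{-1/2}$ updates separate the $\theta^k$ used in Step 4 from the last reset. Hence $\E\|\theta^k-\psi(x^k)\|\le\alpha+\sqrt3\,\alpha$.

All iterates lie in $\B(0,\delta^{-2})$. Lemma \ref{l1}, Proposition \ref{p1} and \eqref{pool} give $\E\|g^k-\nabla\Phi(x^k)\|\le C\kappa\alpha+3\delta\le C'\delta$. By smoothness,
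\[
\Phi(x^{k+1})\le\Phi(x^k)-\alpha\|\nabla\Phi(x^k)\|+2\alpha\|g^k-\nabla\Phi(x^k)\|+\tfrac52\kappa\alpha^2 .
\]
Summing over $k$ shows that the expected gradient norm at the output is at most $(K\alpha)^{-1}+C\delta$. This is at most $\epsilon/10$ for small $c_0$, and Markov's inequality gives the success probability.

As $q\le K$, the loop uses $O(KM_1+Kn^2(1+\|\Sigma\|\delta^{-4}))$ samples. Here $K\asymp\kappa\delta^{-2}$ and $K\alpha^{-3/2}\asymp\kappa^{5/2}\delta^{-7/2}$. Adding $M_0$ from Proposition \ref{p2} gives both bounds.
\end{proof}

For comparison, suppose that $\Y$ is a single point and the noise is Gaussian. Then $\nabla\Phi$ is $3$-Lipschitz, and the observed loss has mean $\Phi(x)$. Its variance is at most $\|\Sigma\|$ by the Gaussian Poincar\'e inequality. The proof of Proposition \ref{p1} applies to these scalar observations, and the descent inequality above, with steps of length $\delta$, gives the familiar bound $O(n^2\|\Sigma\|\epsilon^{-6})$. Any need for $\tr\Sigma$ must therefore come from the inner player.

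\section{Lower Bound}\label{s4}

The hard objective forces an algorithm to discover $T$ secret directions one after another. In the main family of instances, each direction is the label of a high-dimensional key that is hidden in the response and read by the inner player. A key of amplitude $a\asymp\epsilon/\sqrt\kappa$ changes $\Phi$ by $\kappa a^2\asymp\epsilon^2$, which is enough to steer the descent. For noise $\mathcal N(0,I_d)$, learning its label takes about $d/a^2$ samples. A smooth $\psi$ can switch keys over a distance $\sqrt a$, so there is room for $T\asymp(\epsilon\sqrt a)^{-1}$ keys. The product of these two numbers is $d\kappa^{5/4}\epsilon^{-7/2}$.

\subsection{A smooth binary counter}

Let $u=(u^0,\dots,u^{J-1})$ consist of $J$ registers in $\R^p$. Let $\Lambda\ge2$, $L_j=\Lambda2^{3j/4}$ and $T=2^J-1$. Arrange the \emph{nodes} $1,\dots,T$ in the complete binary search tree. Node $t$ has level $j(t)$, the exponent of $2$ in $t$, and if $j(t)\ge1$ its children are $t_\pm=t\pm2^{j(t)-1}$. Below each odd node $t$ attach the leaves $t-1$ on the left and $t$ on the right. We call the leaves $0,\dots,T$ \emph{states}. The path from the root to state $t-1$ turns left at node $t$, and the path to state $t$ turns right at node $t$.

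Fix nondecreasing smooth functions, with first and second derivatives bounded by absolute constants, such that
\begin{itemize}
\item $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$;
\item $\rho_j=0$ on $(-\infty,0]$, $\rho_j'=1$ on $[1,2L_j]$, and $\rho_j\le3L_j$;
\item $\chi=0$ on $(-\infty,-3]$, $\chi'=1$ on $[-2,1]$, and $\chi\le5$.
\end{itemize}
Give each node a direction $v_t\in\mathcal V\coloneqq\{\pm p^{-1/2}\}^p$. For $s\in\R^p$ write $\langle s\rangle=(1+\|s\|^2)^{1/2}$ and $\sigma(v,s)=\langle v,s\rangle-\frac14\langle s\rangle$. Put
\[
\sigma_t(u)=\sigma(v_t,u^{j(t)}),\qquad z_t=\zeta(\sigma_t/L_{j(t)}).
\]
Descend from the root, turning right at node $t$ with probability $z_t(u)$. Let $w_s(u)$ be the probability of ending in state $s$.

Set $D_{-1}=0$ and $D_j=2D_{j-1}+3L_j$, so that $D_j\le C\Lambda2^j$. For a node of level $j$ define
\begin{equation}\label{rec}
V_t=\rho_j(\sigma_t)+(1-z_t)V_{t_-}+z_t(D_{j-1}+V_{t_+}),
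\end{equation}
with $V_{t_\pm}=0$ when $j=0$. By induction, $0\le V_t\le D_j$, and $V_t$ depends only on registers $0,\dots,j$. For a constant $\eta\in(0,\frac12]$, put
\[
G=-V_{\mathrm{root}}+\frac\eta2\sum_{j<J}\langle u^j\rangle .
\]

\begin{lem}\label{l4}
We have $G(0)-\inf G\le C\Lambda2^J$, $\|\nabla G\|\le C2^{J/4}$ and $\|\nabla^2G\|\le C$. Let $X=\sum_sw_sf_s$. If the $f_s$ are constant vectors of norm at most one, then $\|X\|\le1$, $\|DX\|\le C/\Lambda$ and $\|D^2X\|\le C/\Lambda^2$. If the $f_s$ are functions whose derivatives of orders $0,1,2$ are $O(1)$, then so is $X$.
\end{lem}
\begin{proof}
The gap bound follows from $0\le V_{\mathrm{root}}\le D_{J-1}$. At level $j$ we have $\|\nabla\sigma_t\|\le5/4$ and $\|\nabla^2\sigma_t\|\le1/\langle u^j\rangle$. Wherever $z_t$ is not locally constant, $\langle u^j\rangle\ge\sigma_t\ge L_j$. Hence $\|\nabla z_t\|\le C/L_j$ and $\|\nabla^2z_t\|\le C/L_j^2$.

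Let $A_j$ and $B_j$ be the suprema of $\|\nabla V_t\|$ and $\|\nabla^2V_t\|$ over level $j$. From \eqref{rec}, $A_j\le A_{j-1}+C+CD_j/L_j$, so $A_j\le C2^{j/4}$. The Hessian of $\rho_j(\sigma_t)$ acts only on register $j$, whereas $(1-z_t)\nabla^2V_{t_-}+z_t\nabla^2V_{t_+}$ acts only on lower registers. Therefore
\[
B_j\le\max\{C,B_{j-1}\}+CD_j/L_j^2+CA_{j-1}/L_j\le\max\{C,B_{j-1}\}+C2^{-j/2},
\]
and $B_j$ is bounded. The sum of the $\langle u^j\rangle$ has gradient norm at most $\sqrt J$ and Hessian norm at most one.

The map $X$ is computed by the recursion $X_t=(1-z_t)X_{t_-}+z_tX_{t_+}$, starting from the $f_s$ at the leaves. Passing to level $j$ raises the bound on the first derivative by at most $C/L_j$. If $A$ bounds all the first derivatives, it raises the bound on the second derivative by at most $C/L_j^2+CA/L_j$. Since $\sum_j1/L_j\le C/\Lambda$, both claims follow.
\end{proof}

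The function $G$ alone does not lead from one state to the next. A small additional term does this.

\begin{lem}\label{l5}
Let $E$ be continuously differentiable, and suppose that
\begin{equation}\label{guide}
\|\nabla E\|\le\tfrac14,\qquad \nabla E(u)=-\eta\,\chi'(\sigma_t(u))\nabla\sigma_t(u)\quad\text{whenever }w_{t-1}(u)=1,\ 1\le t\le T .
\end{equation}
Then $\|\nabla(G+E)(u)\|\ge\eta/4$ whenever $\sigma_T(u)\le\Lambda$.
\end{lem}
\begin{proof}
Descend from the root for as long as $z_t(u)\in\{0,1\}$. Let $t$ be a node reached in this way, of level $j$. The quantities attached to its ancestors depend only on higher registers. Since $D_{j-1}+V_{t_+}-V_{t_-}\ge0$,
\[
\nabla_{u^j}V_{\mathrm{root}}=\nabla_{u^j}V_t=\beta\,\nabla_{u^j}\sigma_t\qquad\text{with }\beta\ge\rho_j'(\sigma_t)\ge0 .
\]
Note also that $\langle v_t,\nabla_{u^j}\sigma_t\rangle\ge3/4$.

Suppose that the descent reaches a node with $0<z_t<1$. Then $L_j\le\sigma_t\le2L_j$, so $\beta\ge1$. The derivative of $G+E$ along $v_t$ in register $j$ is at most $-\frac34+\frac\eta2+\frac14\le-\frac14$.

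Otherwise the descent ends in a state. As $z_T=0$, this state is $t-1$ for some $t\le T$. Node $t$ is on the path and has $z_t=0$, so $\sigma_t<2L_j$. By \eqref{guide},
\[
\nabla_{u^j}(G+E)=-\big(\beta+\eta\chi'(\sigma_t)\big)\nabla_{u^j}\sigma_t+\frac\eta2\,\frac{u^j}{\langle u^j\rangle}.
\]
If $\sigma_t\ge-2$, the coefficient in parentheses is at least $\eta$, and the derivative along $v_t$ is at most $-\eta/4$. If $\sigma_t<-2$, then $\|u^j\|\ge1$. Concavity of $\sigma(v_t,\cdot)$ gives $\langle\nabla_{u^j}\sigma_t,u^j\rangle\le\sigma_t+\frac14<0$. So the derivative along $u^j/\|u^j\|$ is at least $\eta/(2\sqrt2)$.
\end{proof}

\subsection{Two families of instances}

Let the noise be $\mathcal N(0,\Sigma)$, let $\mu\le1/8$, and let $n\ge C_0\iota^2$. Choose coordinates in which $\Sigma$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$. Let $k$ maximize $k\lambda_k$. Since $\lambda_i\le k\lambda_k/i$ for all $i$,
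\begin{equation}\label{eig}
k\lambda_k\ge\tr\Sigma/(1+\log d).
\end{equation}
We fix absolute constants in the following order: $\eta$ small, $\Lambda_0$ large, $\gamma$ small, $C_1$ large, $C_0$ large. Put $r=8\epsilon/(\gamma\eta)$. In each family, $J$ is the largest integer with $\Lambda2^Jr^2\le1$, so $J\le C\iota$ and $T\asymp(\Lambda r^2)^{-1}$. The vector $u$ consists of the first $Jp$ coordinates of $x/r$.

\emph{The scalar family.} Take $\Lambda=\Lambda_0$ and $p=\lfloor n/J\rfloor\ge C_1\iota$. The secrets $v_t$ are independent and uniform on $\mathcal V$. Define
\[
E=-\eta\sum_{t=1}^Tw_{t-1}\chi(\sigma_t),\qquad\psi_1=2\gamma r^2(G+E)(u),\qquad l=\tfrac12\omega_1-\mu y^2,\qquad\Y=[-1,1].
\]
The other coordinates of $\psi$ vanish. Put $M=\lfloor c\,p^2\lambda_1r^{-4}\rfloor$ with a small $c$.

\emph{The key family.} Take $p=\lceil C_1\iota\rceil$, so that $Jp\le n$. This family is used only when $k\ge120p$. Put
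\[
\bar\mu=\max\{\mu,r^2\},\quad\Lambda=\Lambda_0\bar\mu^{1/4}r^{-1/2},\quad a=r\sqrt{8\gamma\bar\mu},\quad R=r\sqrt{\gamma/(2\bar\mu)},\quad M=\Big\lfloor\frac{k\lambda_k}{20a^2}\Big\rfloor .
\]
On the unit sphere of $\R^{k-1}$, a cap $\{b':\langle b,b'\rangle\ge\frac12\}$ has measure at most $e^{-(k-1)/8}$. A maximal $1$-separated subset of the sphere therefore has at least $e^{(k-1)/8}$ points. Split it into codebooks $\mathcal C_0,\dots,\mathcal C_{J-1}$, each of size at least $e^{k/10}$. The next lemma assigns a public label $\pi(b)\in\mathcal V$ to every codeword $b$.

\begin{lem}\label{l6}
For each $j$ there is a map $\pi:\mathcal C_j\to\mathcal V$ with the following property. Let $b$ be uniform on $\mathcal C_j$, and let $Y$ consist of $M$ independent observations of $ab+\mathcal N(0,\operatorname{diag}(\lambda_2,\dots,\lambda_k))$. Then $(\pi(b),Y)$ is within total variation distance $e^{-p}$ of $(v,Y)$, where $v$ is uniform on $\mathcal V$ and independent of $Y$.
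\end{lem}
\begin{proof}
Let $\mathcal R_b$ be the likelihood ratio of $Y$ given $b$ against pure noise, and let $\E_0$ be expectation under pure noise. Then $\E_0\mathcal R_b^2\le\exp(Ma^2/\lambda_k)\le e^{k/20}$. Hence
\[
\E\max_b\mathbb P(b\mid Y)=\frac{\E_0\max_b\mathcal R_b}{|\mathcal C_j|}\le\frac{(\sum_b\E_0\mathcal R_b^2)^{1/2}}{|\mathcal C_j|}\le e^{-k/40}.
\]
Choose the labels independently and uniformly. For fixed $Y$ and $v$, the posterior mass of $\pi^{-1}(v)$ has mean $2^{-p}$ and variance at most $2^{-p}\max_b\mathbb P(b\mid Y)$. Sum the standard deviations over $v$ and average over $Y$. The expected total variation distance is at most $2^{p/2}e^{-k/80}\le e^{-p}$, so some labelling attains this bound.
\end{proof}

The secrets of the key family are independent keys $b_t$, uniform on $\mathcal C_{j(t)}$, and $v_t=\pi(b_t)$. Let $\phi$ be a smooth radial function with a fixed profile, equal to one near $0$ and supported in $\B(0,\frac13)$. Define
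\[
q(u,y)=\eta\sum_{j<J}\sum_{b\in\mathcal C_j}\phi(y-b)\,\chi\big(\sigma(\pi(b),u^j)\big),\qquad \mathsf K(u)=\sum_{t=1}^Tw_{t-1}(u)\,b_t .
\]
Write $\omega'=(\omega_2,\dots,\omega_k)$, and similarly $\psi'$. The instance is
\begin{gather*}
l(x,y,\omega)=\tfrac12\omega_1+\tfrac12\langle y,\omega'\rangle-\bar\mu\|y\|^2-\gamma r^2q(u,y/R),\qquad\Y=\B(0,R)\subset\R^{k-1},\\
\psi_1=2\gamma r^2G(u),\qquad\psi'=a\,\mathsf K(u),
\end{gather*}
with all other coordinates of $\psi$ equal to zero. For this family put
\begin{equation}\label{Ekey}
E(u)=\max_{\|y\|\le1}\Big\{\langle y,\mathsf K(u)\rangle-\tfrac12\|y\|^2-q(u,y)\Big\}.
\end{equation}
In both families, $l$ and $\Y$ do not depend on the secrets. We say that $x$ \emph{hits} node $t$ if
\[
\langle v_t,u^{j(t)}\rangle>\tfrac18\|u^{j(t)}\| .
\]

\begin{lem}\label{l7}
Every instance of either family satisfies Assumptions \ref{a1}--\ref{a4}, and each of its $\epsilon$-nearly stationary points hits node $T$.
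\end{lem}
\begin{proof}
In both families $\Phi(x)=\gamma r^2(G+E)(u)$. For the key family this follows by rescaling $y$, since $aR/2=\gamma r^2=2\bar\mu R^2$.

We first check \eqref{guide}. If $w_{t-1}(u)=1$, every weight takes an extreme value at $u$, so $\nabla w_s(u)=0$ for all $s$. For the scalar family, \eqref{guide} now follows from Lemma \ref{l4} when $\eta$ is small.

In the key family, the summands of $q$ have disjoint supports in $y$. So $q$ and its first two derivatives are $O(\eta)$, and we may assume $\|\nabla^2q\|\le\frac12$. The objective in \eqref{Ekey} is then strongly concave. At its maximizer $y$,
\[
\nabla E=D\mathsf K^\top y-\nabla_uq(u,y),
\]
and this vector has norm at most $C/\Lambda_0+C\eta\le\frac14$. If $w_{t-1}(u)=1$, then $\mathsf K(u)=b_t$ and $D\mathsf K(u)=0$. As $q(u,\cdot)$ is constant near $b_t$, the maximizer is $y=b_t$. This proves \eqref{guide}.

Since $|E|\le C$, Lemma \ref{l4} gives $\Phi(0)-\inf\Phi\le C\gamma r^2\Lambda2^J\le C\gamma$. It also gives $\|\nabla\psi_1\|\le C\gamma r2^{J/4}\le C\gamma$ and $\|\nabla^2\psi_1\|\le C\gamma$. In the key family,
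\[
\|D\psi'\|\le\frac{Ca}{r\Lambda}\le C\sqrt\gamma,\qquad\|D^2\psi'\|\le\frac{Ca}{r^2\Lambda^2}\le C\sqrt\gamma .
\]
Thus Assumptions \ref{a1} and \ref{a2} hold for small $\gamma$. Assumptions \ref{a3} and \ref{a4} are clear for the scalar family. For the key family, $R\le1$ and $\bar\mu\le\frac18$. Hence $\|\nabla_\omega l\|\le1$,
\[
\|\nabla^2l\|\le\tfrac12+2\bar\mu+\tfrac12\max\{\gamma,2\bar\mu\}\le1,\qquad\nabla^2_{yy}l\preceq-\bar\mu I .
\]

By Lemma \ref{l5}, $\|\nabla\Phi\|\ge\gamma r\eta/4=2\epsilon$ wherever $\sigma_T\le\Lambda$. An $\epsilon$-nearly stationary point therefore has $\sigma_T\ge\Lambda-\frac54\epsilon/r>0$, and so it hits $T$.
\end{proof}

\subsection{Counting samples}

\begin{lem}\label{l8}
In either family, put $N=\lfloor T(M+1)/2\rfloor$. For any algorithm, the probability that one of its first $N$ query points hits node $T$ is at most $1/8$.
\end{lem}
\begin{proof}
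We may fix the random seed of the algorithm. By Hoeffding's inequality, a fixed point hits a node whose direction is uniform on $\mathcal V$ with probability at most $e^{-p/128}$. Since $\log(NT)\le C\iota$ and $p\ge C_1\iota$, we can assume
\begin{equation}\label{small}
64NTe^{-p/128}\le e^{-p/256}.
\end{equation}

Let $\tau_0=0$, and let $\tau_t$ be the index of the first query that hits one of the nodes $t,\dots,T$. Call stage $t$ \emph{quick} if $\tau_t\le N$ and $\tau_t-\tau_{t-1}\le M$. If $\tau_T\le N$, at least $T/2$ stages are quick. By Markov's inequality, it suffices to show that each stage is quick with probability at most $1/16$. Fix $t$ and condition on the secrets of nodes $1,\dots,t-1$.

\textbf{Step 1: a truncated experiment.} Modify the oracle by replacing $z_{t'}$ and $\rho_{j(t')}(\sigma_{t'})$ with zero for all $t'\ge t$. In the scalar family, also replace $\chi(\sigma_t)$ with zero when $\|u^{j(t)}\|>24$. In the modified oracle $w_s=0$ for $s\ge t$, and $G$ and all the weights are known functions of the query. The mean response is a known function plus one unknown term. That term is
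\[
a\,w_{t-1}b_t\quad\text{(key family)},\qquad -2\gamma\eta r^2w_{t-1}\chi(\sigma_t)\mathbf 1\{\|u^{j(t)}\|\le24\}\quad\text{(scalar family)}.
\]
Call a query \emph{informative} if its modified weight $w_{t-1}$ is positive. Run the algorithm on the modified oracle with the same noise. Stop after $N$ queries, or when the $(M+1)$-th informative query has been issued but not answered.

A point that does not hit $t'$ has $\sigma_{t'}\le-\frac18\|u^{j(t')}\|$. So the two oracles agree at every point that hits none of $t,\dots,T$, and, until the modified run is stopped, the two runs share their first $\tau_t$ queries. For $t\ge2$, an informative query has $z_{t-1}>0$, so it hits $t-1$. Thus, for every $t$, at most $\tau_t-\tau_{t-1}$ informative queries precede query $\tau_t$. If stage $t$ is quick, the stopped run therefore hits one of $t,\dots,T$.

The stopped run is independent of the secrets of nodes $t'>t$. Each $v_{t'}$ is within total variation distance $e^{-p}$ of uniform. By \eqref{small}, the run hits some $t'>t$ with probability at most $T(e^{-p}+Ne^{-p/128})\le1/32$. It remains to prove the same bound for node $t$.

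\textbf{Step 2: the key family.} The stopped run can be simulated from the observations $Y=(Y_1,\dots,Y_M)$ of Lemma \ref{l6} and independent noise. For the $i$-th informative query, with weight $w\in(0,1]$, add $wY_i+\sqrt{1-w^2}\,\xi'$ to the known part of $\psi'$, where $\xi'$ is a fresh copy of the noise in coordinates $2,\dots,k$. By Lemma \ref{l6}, the run hits $t$ with probability at most $e^{-p}+Ne^{-p/128}\le1/32$.

\textbf{Step 3: the scalar family.} Write $v=v_t$. Let $H$ be the transcript of the stopped run and $P_v$ its law given $v$. Let $v^{(i)}$ be $v$ with coordinate $v(i)$ flipped. This flip changes the mean of an informative answer by at most $Cr^2|u_i^{j(t)}|/\sqrt p$, and only when $\|u^{j(t)}\|\le24$. Independence of the coordinates of $v$, convexity of relative entropy, and its chain rule give
\[
I(v;H)\le\sum_{i=1}^pI\big(v(i);H\mid(v(i'))_{i'\ne i}\big)\le\sum_{i=1}^p\E_v\,\mathrm{KL}(P_v\,\|\,P_{v^{(i)}})\le\frac{CMr^4}{p\lambda_1}\le Cc\,p .
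\]
If $v$ and $H$ were independent, the run would hit $t$ with probability at most $Ne^{-p/128}\le e^{-p/256}$. By the data processing inequality for relative entropy, the true probability is at most $(I(v;H)+\log2)/(p/256)$. This is at most $1/32$ when $c$ is small and $C_1$ is large.
\end{proof}

\begin{thm}\label{t3}
There are absolute constants $c,C_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $0\le\mu\le1/8$ and $n\ge C_0\iota^2$, and let $\Sigma$ be any nonzero covariance matrix. Suppose that an adaptive randomized algorithm returns an $\epsilon$-nearly stationary point with probability at least $2/3$ on every instance that satisfies Assumptions \ref{a1}--\ref{a4} with noise $\mathcal N(0,\Sigma)$. Then, even if it knows $\Sigma$, its worst-case number of samples is at least
\[
\frac c{\iota^2}\Big(n^2\|\Sigma\|\,\epsilon^{-6}+\tr(\Sigma)\,\kappa^{5/4}\epsilon^{-7/2}\Big).
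\]
\end{thm}
\begin{proof}
Count the output as one more query. By Lemmas \ref{l7} and \ref{l8}, the algorithm needs at least $\lfloor T(M+1)/2\rfloor$ samples in each family. For the scalar family, $r\asymp\epsilon$ and $p\ge cn/\iota$, so
\[
T(M+1)\ge c\,r^{-2}\cdot p^2\lambda_1r^{-4}\ge c'\iota^{-2}n^2\|\Sigma\|\epsilon^{-6}.
\]

If $k<120\lceil C_1\iota\rceil$, then \eqref{eig} gives $\tr\Sigma\le C\iota^2\|\Sigma\|$. Since $\kappa^{5/4}\epsilon^{-7/2}\le\epsilon^{-6}$, the first term of the claimed bound dominates the second up to a constant, and we are done.

Otherwise the key family is available. There $\bar\mu\asymp1/\kappa$, and
\[
T(M+1)\ge c\,\bar\mu^{-1/4}r^{-3/2}\cdot\frac{k\lambda_k}{r^2\bar\mu}\ge c'\,k\lambda_k\,\kappa^{5/4}\epsilon^{-7/2}.
\]
Apply \eqref{eig} and take the larger of the two bounds.
\end{proof}

Theorems \ref{t1}--\ref{t3} together give the following characterization.

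\begin{cor}
Let the noise be $\mathcal N(0,\Sigma)$ with $\|\Sigma\|\ge\epsilon^4$, and let $\mu\le1/8$ and $n\ge C_0\iota^2$. Let $N^*$ be the least number of samples with which an $\epsilon$-nearly stationary point can be found, with probability at least $2/3$, on every instance satisfying Assumptions \ref{a1}--\ref{a4}. Up to powers of $\iota$, the following hold.
\begin{itemize}
\item[\rm(i)] For fixed $\mu>0$, with constants depending on $\mu$, $N^*$ has order $n^2\|\Sigma\|\epsilon^{-6}+\tr(\Sigma)\epsilon^{-7/2}$.
\item[\rm(ii)] For $n\le\iota^{O(1)}$, uniformly in $\mu\ge0$, $N^*$ has order $\|\Sigma\|\epsilon^{-6}+\tr(\Sigma)\min\{\mu^{-5/4}\epsilon^{-7/2},\epsilon^{-6}\}$.
\end{itemize}
When $\mu\ge\epsilon^2$, the same statements hold for $\epsilon$-stationary points.
\end{cor}

The scalar family works unchanged with $\Y=\{0\}$. With the comparison at the end of Section \ref{s3}, this gives the first row of the table in the introduction.

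Two cases remain open. When $n$ and $\kappa$ are both large, our bounds do not determine their joint effect on the trace term. The lower bound also does not cover decision dimensions below $C_0\iota^2$.

\begin{thebibliography}{99}\small
\bibitem{alex} N. M. Alexandrov, J. E. Dennis, R. M. Lewis and V. Torczon. A trust-region framework for managing the use of approximation models in optimization. \emph{Structural Optimization} 15, 1998.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{storm} R. Chen, M. Menickelly and K. Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.} 169, 2018.
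\bibitem{dd} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{dodis} Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: how to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{dp} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.} 178, 2019.
\bibitem{du} S. Du, M. Xie and R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gaoliu} Y. Gao and Y. Liu. Adaptive stochastic gradient descent ascent algorithm for nonconvex minimax problems with decision-dependent distributions. Preprint, 2025.
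\bibitem{source} Y. Gao, Y. Liu and Z. Luo. Trust region algorithm for stochastic minimax problems with decision-dependent distributions. arXiv:2509.12868.
\bibitem{hikima} Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.
\bibitem{kz} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 2021.
\bibitem{liuwai} H. Liu, Q. Li and H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. \emph{ICML}, 2024.
\bibitem{cleo} J. Liu, G. Li and S. Sen. Coupled learning enabled stochastic programming with endogenous uncertainty. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{narang} A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel and L. J. Ratliff. Multiplayer performative prediction: learning in decision-dependent games. \emph{J. Mach. Learn. Res.} 24, 2023.
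\bibitem{nem} A. Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}. Springer, 2000.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{opw} W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{perdomo} J. Perdomo, T. Zrnic, C. Mendler-D\"unner and M. Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{wood} K. Wood and E. Dall'Anese. Stochastic saddle point problems with decision-dependent distributions. \emph{SIAM J. Optim.} 33, 2023.
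\bibitem{wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.
\bibitem{zls} H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{zhou} Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
\end{thebibliography}

\end{document}
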